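# Sharp Width Exponents for Contractive Deep Unfolding RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep unfolding Recurrent Neural Networks (RNNs) of the $\ell_1$-$\ell_1$ type use the previous state twice: through a weight matrix, and as side information in the activation. Their published generalization bound is logarithmic in the width $h$. We show that the true dependence can be polynomial, and we find the exponent. We consider reweighted-RNN with zero initial state, fixed depth, fixed row-norm bounds that make the recurrence a contraction, and input coordinates of mean square at most one. The norm bounds determine a number $s>0$ through a Moran equation. Up to logarithmic factors, the Rademacher complexity on $m$ sequences of any length is at most $\min(m,h)^{\theta}/\sqrt m$, where $\theta=\max(0,1-1/s)$. Whenever this rate is at most one, we prove a matching lower bound, provided that the input dimension is at least $2m$, the length is at least logarithmic and the width exceeds a constant. The published bound therefore fails for every $s>1$, and for $s\ge2$ no width-free bound, uniform in input dimension and length, tends to zero.

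## 1 INTRODUCTION

Deep unfolding turns the iterations of an optimization algorithm into the layers of a trainable network [Gregor and LeCun, 2010]. For sequential sparse recovery it has produced $\ell_1$-$\ell_1$-RNN [Le et al., 2019] and the more expressive reweighted-RNN [Luong et al., 2020]. The width of these models is the size of an overcomplete dictionary, so it matters whether norm constraints alone control their capacity.

Joukovsky et al. [2021] stated a Rademacher bound of this kind. For fixed contractive norm bounds it has order $\sqrt{(T+\log nh)/m}$, where $T$ is the sequence length and $n$ the input dimension. This agrees with what is known for feedforward ReLU networks. There, some group norms force a polynomial dependence on the width, but row-wise $\ell_1$ constraints do not [Neyshabur et al., 2015, Golowich et al., 2018].

Later work bounds the generalization error of feedforward unfolded networks through covering numbers [Schnoor et al., 2021] or contraction [Shultzman et al., 2023]. These models have no side information. The closest result to ours is the path-norm bound of Gonon et al. [2024], which allows max-pooling units and charges for the sum over their inputs. That accounting underlies our regime $s\le1$. For $s>1$ the sum over paths grows exponentially in $T$, although the network forgets its past exponentially fast. We know of no sharp rates in that regime.

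We make three contributions, all for zero initial state and fixed contractive norm bounds.

- We prove an upper bound of order $\min(m,h)^\theta/\sqrt m$, up to logarithms and uniformly in $T$, under the input assumption of Joukovsky et al. [2021].
- We construct samples attaining this rate, capped at a constant, for $n\ge2m$, logarithmic $T$ and $h$ above a constant. The construction respects the weight tying of reweighted-RNN. It extends to single-layer $\ell_1$-$\ell_1$-RNN when $m\ge h^2$ and $n\ge3m$.
- Under similar size conditions, we show that the same rate is, up to logarithms, the margin needed to learn a classifier. The lower bound holds for every algorithm.

Section 2 recalls the models. Section 3 states the bounds and extends them to classification, and Section 4 evaluates the exponent. All proofs are in the supplementary material.

## 2 BACKGROUND TO DEEP UNFOLDING RNNs

### 2.1 REWEIGHTED-RNN AND $\ell_1$-$\ell_1$-RNN

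For thresholds $a,b\ge0$, the activation is the proximal map
$$\Phi_{a,b}(u,\hbar)=\arg\min_v\ \tfrac12(v-u)^2+a|v|+b|v-\hbar|,$$
where $\hbar$ is the side information. Write $\mathbf h_t^{(0)}=\mathbf h_{t-1}^{(d)}$ and fix $\mathbf h_0^{(d)}=\mathbf 0$. A reweighted-RNN with $d$ layers and width $h$ computes, coordinatewise,
$$\mathbf h_t^{(l)}=\Phi_{\lambda_1\mathbf g_l/c,\ \lambda_2\mathbf g_l/c}\big(\mathbf W_l\mathbf h_t^{(l-1)}+\mathbf U_l\mathbf x_t,\ \mathbf P\mathbf h_{t-1}^{(d)}\big).\tag{1}$$
Given a sensing matrix $\mathbf A$ and a dictionary $\mathbf D$, put $\mathbf M=c^{-1}(\mathbf{AD})^{\mathrm T}$ and $\mathbf E=\mathbf I-c\mathbf M\mathbf M^{\mathrm T}$. The weights are tied by
$$\mathbf U_l=\mathbf Z_l\mathbf M,\qquad \mathbf W_1=\mathbf Z_1\mathbf E\mathbf P,\qquad \mathbf W_l=\mathbf Z_l\mathbf E\quad(l>1).\tag{2}$$
All of $\mathbf A,\mathbf D,\mathbf P,\mathbf Z_l,\mathbf g_l,c,\lambda_1,\lambda_2$ are trainable. Fixing $\mathbf Z_l=\mathbf I$ and $\mathbf g_l=\mathbf 1$ gives $\ell_1$-$\ell_1$-RNN. We allow $\lambda_1=0$, which by continuity changes no Rademacher complexity.

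### 2.2 THE PUBLISHED BOUND

Let $\|\cdot\|_{1,\infty}$ denote the largest $\ell_1$ norm of a row. For a sample $S$ of $m$ sequences $\mathbf x^1,\dots,\mathbf x^m$, define
$$B(S)=\max_{t,j}\Big(\frac1m\sum_{i}(x^i_{t,j})^2\Big)^{1/2},\qquad \mathfrak R_S(\mathcal F)=\frac1m\,\mathbb E\sup_{f\in\mathcal F}\sum_i\epsilon_if(\mathbf x^i),$$
with independent uniform signs $\epsilon_i$. The input assumption $\|\mathbf X_t\|_{2,\infty}\le\sqrt mB$ of Joukovsky et al. [2021] reads $B(S)\le B$.

Suppose that $\|\mathbf W_l\|_{1,\infty}\le\alpha_l$ and $\|\mathbf U_l\|_{1,\infty}\le\beta_l$, and put $\Lambda_l=\prod_{k>l}\alpha_k$. For zero initial state, their Theorem 3.3 asserts that the complexity is at most
$$B\,\sqrt{\frac{2(4dT\log2+\log nh)}{m}}\ \Big(\sum_{l=1}^d\beta_l\Lambda_l\Big)\frac{1-\Lambda_0^T}{1-\Lambda_0}.\tag{3}$$
It places no condition on $\mathbf P$. We also impose $\|\mathbf P\|_{1,\infty}\le\rho$, so our lower bounds apply to their larger class as well.

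## 3 SHARP BOUNDS FOR CONTRACTIVE DEEP UNFOLDING RNNs

**Notation:** Fix a *profile* $(d,\alpha_1,\dots,\alpha_d,\beta_1,\dots,\beta_d,\rho)$ of positive numbers. A network is *admissible* if it meets these norm bounds. The class $\mathcal F_{d,T}$ consists of the coordinates of $\mathbf h_T^{(d)}$ over all admissible reweighted-RNNs. Constants $C$ depend only on the profile and may change between occurrences.

**Definition 3.1** (Width Exponent). *A profile is contractive if $\kappa=\max(\Lambda_0,\rho\Lambda_1,\dots,\rho\Lambda_d)<1$. In that case let $s>0$ be the unique solution of*
$$\Lambda_0^s+\rho^s\sum_{l=1}^d\Lambda_l^s=1,\tag{4}$$
*and put*
$$\theta=\max(0,1-1/s),\qquad \Psi(m,h)=\frac{\min(m,h)^\theta}{\sqrt m}.$$

The state update of an admissible network is $\kappa$-Lipschitz in $\ell_\infty$, by (7) below. Equation (4) is the equation of Moran [1946] for the dimension of a self-similar set. Here the ratios are the gains of the $d+1$ routes from one state to the next.

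### 3.1 DERIVED BOUNDS

**Theorem 3.2** (Upper Bound). *For a contractive profile, all $m,n,h,T$ and every sample $S$,*
$$\mathfrak R_S(\mathcal F_{d,T})\le C\,B(S)\,\Psi(m,h)\log^5(2mn).$$

**Theorem 3.3** (Lower Bound for reweighted-RNN). *For a contractive profile there is a constant $C$ with the following property. Let $B>0$, $h\ge C$, $n\ge2m$ and $T\ge C\log(2\min(m,h))$, and put*
$$\gamma=C^{-1}B\min\{1,\Psi(m,h)\}.$$
*There is a sample $S$ with $B(S)\le B$ on which any two vectors in $[0,\gamma]^m$ are the values of two output coordinates of some admissible reweighted-RNN. In particular, $\mathfrak R_S(\mathcal F_{d,T})\ge\gamma/2$.*

*If $s>2$, the same holds with all input entries in $[-B,B]$ and $\gamma=C^{-1}B\min(m,h)^{1/2-1/s}/\sqrt m$.*

The width exponent persists without reweighting or per-neuron thresholds.

**Corollary 3.3.1** (Lower Bound for $\ell_1$-$\ell_1$-RNN). *Consider a contractive profile with $d=1$. If $h\ge C$, $m\ge h^2$, $n\ge3m$ and $T\ge C\log(2h)$, then admissible $\ell_1$-$\ell_1$-RNNs have Rademacher complexity at least $C^{-1}Bh^\theta/\sqrt m$ on some sample with $B(S)\le B$.*

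Table 1 lists the three resulting regimes.

Table 1: Sample size at which $\Psi$ falls to a given level $\varepsilon<1$

| Regime | Sample size |
|---|---|
| $s\le1$ | $\varepsilon^{-2}$ |
| $1<s<2$ | $\min\{h^{2-2/s}\varepsilon^{-2},\ \varepsilon^{-2s/(2-s)}\}$ |
| $s\ge2$ | $h^{2-2/s}\varepsilon^{-2}$ |

To compare with (3), take $m=h^2$, $n=3m$ and $T$ of order $\log h$. Then (3) is $O(B\sqrt{\log h/m})$, while the complexity is at least $C^{-1}Bh^\theta/\sqrt m$. Thus (3) fails for every contractive profile with $s>1$. So does its version for $\ell_1$-$\ell_1$-RNN at $d=1$.

The cause is that $\Phi$ can act as a switch, passing its first argument on some training sequences and its second on the others. A tree of such switches lets separate neurons fit separate parts of the sample.

### 3.2 EXTENSION TO CLASSIFICATION

Consider two classes, with scores $\mathbf Y\mathbf h_T^{(d)}$ from an admissible network and $\|\mathbf Y\|_{1,\infty}\le1$. The margin is the correct score minus the other score. The ramp loss is $1$ at margins below $0$, is $0$ at margins above $\gamma$, and is linear in between. Let $L_{\mathcal D,\gamma}$ and $L_{S,\gamma}$ be its population and sample means.

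**Proposition 3.4** (Critical Margin). *Fix a contractive profile and $\gamma>0$.*

*(a) For any distribution, with probability at least $1-\delta$ over $m$ i.i.d. examples, all these classifiers satisfy*
$$L_{\mathcal D,\gamma}-L_{S,\gamma}\le\frac{C\,B(S)\Psi(m,h)\log^5(2mn)}{\gamma}+4\sqrt{\frac{2\log(4/\delta)}m}.\tag{5}$$

*(b) Let $h\ge C$, $n\ge4m$, $T\ge C\log(2\min(m,h))$ and $\gamma\le C^{-1}B\min\{1,\Psi(m,h)\}$. There is a family of distributions with the following properties.*

- *Each admits a classifier with $L_{\mathcal D,\gamma}=0$, and gives $B(S)\le CB\sqrt{\log2m}$ with probability at least $1-1/(2m)$.*
- *Every algorithm using $m$ examples has expected classification error at least $1/4$ on some member.*
- *For every member and every sample of size $m$, some classifier has $L_{S,\gamma}=0$ and $L_{\mathcal D,\gamma}\ge1/2$.*

## 4 EVALUATION OF THE EXPONENT

For one layer, (4) reads $\alpha_1^s+\rho^s=1$, and the contractive profiles fill the open unit square. The width enters polynomially beyond the line $\alpha_1+\rho=1$. Width-free convergence ends at the circle $\alpha_1^2+\rho^2=1$.

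Unfolding more iterations can raise the exponent without affecting stability. Take $\alpha_1=\rho<1$ and $\alpha_l=1$ for $l>1$. Then $\kappa=\rho$ at every depth, while $1/s=\log(1/\rho)/\log(d+1)$.

Table 2: The exponent $\theta$ for this family

| $\rho$ | $d=1$ | $d=3$ | $d=7$ |
|---|---|---|---|
| 0.25 | 0 | 0 | 0.333 |
| 0.50 | 0 | 0.500 | 0.667 |
| 0.75 | 0.585 | 0.792 | 0.862 |

## 5 CONCLUSIONS

For contractive reweighted-RNNs on sufficiently long, high-dimensional inputs of bounded mean square, the root of (4) determines the worst-case dependence on both width and sample size. In this setting, bounds that use only the row norms and $B(S)$ cannot improve on $\min\{1,\Psi\}$. The extremal samples have sparse features of large amplitude. For entrywise bounded inputs and $s>2$, we have shown only that the width exponent lies between $1/2-1/s$ and $1-1/s$. Its exact value for bounded inputs remains open.

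# SUPPLEMENTARY MATERIAL

## A PRELIMINARIES

**The activation.** Solving the optimality condition for each sign of $\hbar$ gives a median formula, of the kind in Li and Osher [2009]:
$$\begin{aligned}\Phi_{a,b}(u,\hbar)&=\operatorname{med}(u-a-b,\ \psi,\ u+a+b),\\ \psi&=\max\big\{\min(\hbar,u-a+b),\ \min(0,\max(\hbar,u+a-b))\big\}.\end{aligned}\tag{6}$$
In particular $\Phi_{0,b}(u,\hbar)=\operatorname{med}(u-b,\hbar,u+b)$. Since (6) is built from maxima and minima,
$$|\Phi_{a,b}(u,\hbar)-\Phi_{a,b}(\tilde u,\tilde\hbar)|\le\max(|u-\tilde u|,|\hbar-\tilde\hbar|).\tag{7}$$
By its definition, $\Phi$ is odd in $(u,\hbar)$ and positively homogeneous in $(a,b,u,\hbar)$.

Call $(x^i_{t,j})_{i\le m}\in\mathbb R^m$ a *column*. By homogeneity we assume throughout Sections A–C that $B=m^{-1/2}$, so columns have Euclidean norm at most one.

**Normal form.** Put $\omega_0=1$ and $\omega_l^s=\alpha_l^s\omega_{l-1}^s+\rho^s$. Equation (4) says that $\omega_d=1$. Divide $\mathbf h_t^{(l)}$ by $\omega_l$ and call the result layer $k=(t-1)d+l$. Write $K=dT$, $k'=k-1$ and $k''=(t-1)d$.

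On the sample, unit $\nu=(k,j)$ computes a vector $f_\nu\in\mathbb R^m$. Layer $0$ vanishes, and for $k\ge1$,
$$f_\nu=\Phi_{a_\nu,b_\nu}\Big(\sum_{j}W_{\nu j}f_{k',j}+z_\nu,\ \sum_jP_{\nu j}f_{k'',j}\Big).\tag{8}$$
Here $z_\nu$ is a combination of the columns at time $t$, with coefficients of $\ell_1$ norm at most $\beta_l/\omega_l$. Moreover,
$$\|W_\nu\|_1\le p_k:=\frac{\alpha_l\omega_{l-1}}{\omega_l},\qquad\|P_\nu\|_1\le q_k:=\frac\rho{\omega_l},\qquad p_k^s+q_k^s=1.$$
Let $r_0$ and $r$ be the smallest and largest of the numbers $p_k,q_k$, so $0<r_0\le r<1$. Put $\beta=\max_l\beta_l/\omega_l$.

**The path tree.** The root has layer $K$ and weight $1$. A node $v$ of layer $k\ge1$ and weight $w_v$ has children $v'$ and $v''$, of layers $k',k''$ and weights $p_kw_v,q_kw_v$. Thus $w_{v'}^s+w_{v''}^s=w_v^s$. Hence, for every antichain $\mathcal C$,
$$\sum_{v\in\mathcal C}w_v^s\le1,\qquad\text{and}\qquad\sum_{\text{all }v}w_v^s\le K+1.\tag{9}$$

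## B PROOF OF THEOREM 3.2

Put $L=\log(2mn)$. We must show that $m\mathfrak R_S\le CL^5\min(m,h)^\theta$. We use the following standard facts [Boucheron et al., 2013].

- Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages.
- A centered Gaussian process with smaller increment variances than another has a smaller expected supremum (Sudakov–Fernique).
- If $F_1,\dots,F_J$ are $\varsigma$-Lipschitz functions of a standard Gaussian vector, then
$$\mathbb E\max_iF_i\le\max_i\mathbb EF_i+\varsigma\sqrt{2\log J}.\tag{10}$$
- For $s\ge2$, the mean of $J$ independent copies of $X$ is within $C_sJ^{-1/2}\|X\|_{L_s}$ of $\mathbb EX$ in $L_s$ (Marcinkiewicz–Zygmund).

We enlarge the class by letting every unit in (8) choose its parameters independently. The output can then be taken to be the unit $o=(K,1)$.

By (7) and induction, all arguments and values of activations lie in $[-H,H]$, where $H=\beta/(1-r)$. Resetting the state to zero at time $T-T_0$ therefore changes each output by at most $\kappa^{T_0}H$. This is at most $1/m$ for some $T_0\le CL$. So we may assume $K\le CL$.

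On $[-H,H]^2$, formula (6) is unchanged when $a+b$ and $a-b$ are clipped to $[-2H,2H]$. Rounding these two numbers toward zero gives a set $\mathcal N$ of at most $(Cm)^2$ activations that approximates every activation within $1/m$ on this square.

When $s\le2$ we have $p_k^2+q_k^2\le1$. Since $|\Phi(u+z,\hbar)|\le\sqrt{u^2+\hbar^2}+|z|$, induction then gives
$$\|f_{k,j}\|_2\le\beta k\le\sigma:=\beta K.\tag{11}$$

### B.1 THE BOUND $m^\theta$ FOR $s\le2$

Let $\tau=m^{-1/s}$. Stop each branch of the path tree at its first node of layer $0$ or of weight at most $\tau$. Put $\mathcal A_v=\{0\}$ at stopping nodes. At an earlier node of layer $k$, let $\mathcal A_v$ consist of all vectors
$$\Phi_{a,b}(p_kf+z,\ q_kg),\qquad f\in\operatorname{conv}\mathcal A_{v'},\quad g\in\operatorname{conv}\mathcal A_{v''},$$
with $a,b,z$ as in (8). These sets are symmetric because $\Phi$ is odd, and their elements obey (11).

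Let $\delta_v$ be the supremum of the Euclidean distance to $\mathcal A_v$ over all networks and all units in the layer of $v$. By (7) and the triangle inequality, $\delta_v^2\le p_k^2\delta_{v'}^2+q_k^2\delta_{v''}^2$ at non-stopping nodes. Also $\delta_v=0$ in layer $0$, and $\delta_v\le\sigma$ at the other stopping nodes. By (9),
$$\sqrt m\,\delta_{\rm root}\le\sqrt m\,\sigma\,\tau^{1-s/2}\le\sigma m^\theta.$$

Let $G_v=\mathbb E\sup_{f\in\mathcal A_v}\langle\xi,f\rangle$, with $\xi$ standard Gaussian. Rounding the activation to $\mathcal N$ costs at most $1$. Fixing it by (10) costs at most $C\sigma\sqrt L$. For a fixed activation, (7) and Sudakov–Fernique bound the Gaussian average by the sum of those of its two arguments. The term $z$ contributes at most $\beta\sqrt{2\log2n}$. Hence
$$G_v\le p_kG_{v'}+q_kG_{v''}+C\sigma\sqrt L.$$
If $\tau<w_v\le1$, then $w_v\le m^\theta w_v^s$. Unrolling the recursion and using (9),
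$$G_{\rm root}\le C\sigma\sqrt L\sum_{w_v>\tau}w_v\le CL^{5/2}m^\theta.$$
Finally, $m\mathfrak R_S\le\sqrt m\,\delta_{\rm root}+\sqrt{\pi/2}\,G_{\rm root}$. This proves the theorem for $s\le1$, and for $1<s\le2$ when $h\ge m$.

### B.2 THE BOUND $h^\theta$ FOR $1<s\le2$ AND $h\le m$

There are only $Kh$ units, so many paths must meet. We merge the paths that meet before expanding them further. For an antichain $\mathcal C$, put
$$V(\mathcal C)=\max_{j:\mathcal C\to[h]}\ \mathbb E\sup_f\sum_{v\in\mathcal C}w_v\langle\xi_v,f_{k(v),j(v)}\rangle,\qquad\varsigma^2=\sum_{v\in\mathcal C}w_v^2.$$
Here $k(v)$ is the layer of $v$, the $\xi_v$ are independent standard Gaussian vectors, and the supremum is over networks.

**Lemma B.1.** *Let $\mathcal E\subseteq\mathcal C$ consist of nodes of positive layer. Let $\mathcal C'$ be obtained by replacing each of them with its two children. With $N=\min(|\mathcal E|,Kh)$,*
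$$V(\mathcal C)\le V(\mathcal C')+C\sigma\varsigma\sqrt{NL}.$$

*Proof.* Fix $j$, and group the nodes of $\mathcal E$ by their unit $\nu$. There are at most $N$ groups. Over a group, $\sum w_v\xi_v$ has the law of $c_\nu\xi_\nu$, where $c_\nu^2=\sum w_v^2$. Note that $\sum_\nu c_\nu\le\varsigma\sqrt N$. The terms from $\mathcal C\setminus\mathcal E$ stay inside the supremum throughout.

First, in each term $c_\nu\langle\xi_\nu,f_\nu\rangle$, round the outermost activation to $\mathcal N$, keeping its arguments $u_\nu,\hbar_\nu$. This costs at most $\sum c_\nu$. There are at most $|\mathcal N|^N$ joint choices of rounded activations. For each choice, the supremum is $\sigma\varsigma$-Lipschitz in the Gaussians. By (10), fixing the choice costs at most $C\sigma\varsigma\sqrt{NL}$.

Second, by (7) and Sudakov–Fernique, we may replace each such term by
$$c_\nu\langle\xi_\nu,u_\nu\rangle+c_\nu\langle\xi'_\nu,\hbar_\nu\rangle,$$
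with new independent Gaussians $\xi'_\nu$. Removing the terms $z_\nu$ from $u_\nu$ costs at most $\beta\sqrt{2\log2n}\sum c_\nu$. By Hölder's inequality, what remains for $\nu$ is at most
$$c_\nu p_k\max_{j'}|\langle\xi_\nu,f_{k',j'}\rangle|+c_\nu q_k\max_{j''}|\langle\xi'_\nu,f_{k'',j''}\rangle|.$$

Third, there are at most $(2h)^{2N}$ joint choices of these indices and signs. Since $p_k^2+q_k^2\le1$, each choice again gives a $\sigma\varsigma$-Lipschitz supremum. Fixing the choice by (10) costs at most $C\sigma\varsigma\sqrt{NL}$. The fixed signs can be absorbed into the Gaussians.

The pair $(c_\nu p_k\xi_\nu,\ c_\nu q_k\xi'_\nu)$ has the law of $(\sum w_{v'}\xi_{v'},\ \sum w_{v''}\xi_{v''})$, with sums over the group. The remaining expectation is therefore one of those in the definition of $V(\mathcal C')$. ∎

Start from $\mathcal C_0=\{\text{root}\}$. Obtain $\mathcal C_{i+1}$ from $\mathcal C_i$ by expanding the nodes of weight above $r^{i+1}$ and deleting nodes of layer $0$, which contribute nothing.

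All weights in $\mathcal C_i$ are at most $r^i$. With $y=r^{-is}$, (9) gives $\varsigma\le y^{1/2-1/s}$ and $|\mathcal E|\le Cy$. Since $1<s\le2$,
$$\varsigma\sqrt N\le Cy^{1/2-1/s}\min(y,Kh)^{1/2}\le C(Kh)^\theta.$$
Every weight is at least $r_0^K$, so the antichain is empty after $CK$ rounds. Thus
$$m\mathfrak R_S\le CV(\mathcal C_0)\le CK\sigma\sqrt L\,(Kh)^\theta\le CL^3h^\theta.$$

### B.3 THE CASE $s>2$

Gaussian comparison replaces the maximum in (7) by an $\ell_2$ sum, which is now too costly. We propagate $s$-th powers instead.

Fix a network. Define a matrix $Q$ on the units of positive layer by
$$(Qy)_\nu=p_k^{s-1}\sum_j|W_{\nu j}|\,y_{k',j}+q_k^{s-1}\sum_j|P_{\nu j}|\,y_{k'',j},$$
with $y=0$ on layer $0$. Its row sums are at most one, and $Q^K=0$. Write $W_\nu y=\sum_jW_{\nu j}y_{k',j}$, and similarly $P_\nu y$. Jensen's inequality gives
$$\max(|W_\nu y|,|P_\nu y|)^s\le(Q|y|^s)_\nu.\tag{12}$$

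Introduce the seminorms $[y]_\ell=((Q^\ell|y|^s)_o)^{1/s}$, and put $[\![y]\!]=\sum_{\ell=0}^{K-1}[y]_\ell$. Then
$$|y|\le(Q|y|^s)^{1/s}+|\eta|\ \text{ entrywise}\quad\Longrightarrow\quad[y]_\ell\le[\![\eta]\!]\ \text{ for all }\ell\ge0.\tag{13}$$
Indeed, Minkowski's inequality gives $[y]_\ell\le[y]_{\ell+1}+[\eta]_\ell$, which we iterate. Note that $[y]_0=|y_o|$.

Now suppose that each unit carries a vector $\eta_\nu\in\mathbb R^m$ with $\|\eta_\nu\|_2\le1$. Subadditivity and concavity of $x^{2/s}$ give
$$\sum_i[\eta(i)]_\ell^2\le\sum_\nu\big((Q^\ell)_{o\nu}\big)^{2/s}\le(Kh)^{1-2/s}.$$
Also $\sum_i[\eta(i)]_\ell^s\le1$, so the left side is at most $m^{1-2/s}$ by Hölder's inequality. By scaling, for arbitrary vectors $\eta_\nu$,
$$\Big(\sum_i[\![\eta(i)]\!]^2\Big)^{1/2}\le\Delta\max_\nu\|\eta_\nu\|_2,\qquad\Delta:=K\min(m,Kh)^{1/2-1/s}.\tag{14}$$

By (7), (12) and (13),
$$[f(i)]_\ell\le[\![z(i)]\!]\quad\text{for all }\ell.\tag{15}$$
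Hence $\|f_o\|_2\le\beta\Delta$, and $m\mathfrak R_S\le\sqrt m\,\beta\Delta\le CLm^\theta$. This settles the case $h\ge m$.

For $h\le m$ we build covers by Maurey's sampling method, which Bartlett et al. [2017] also apply layer by layer. Fix an integer $1\le J\le m$.

*Inputs.* By sampling columns, each $z_\nu$ is within $\beta/\sqrt J$ of $\beta_l/\omega_l$ times an average of $J$ signed columns. Make these replacements. By (13) and (14), the output moves by at most $\beta\Delta/\sqrt J$. Call the new network $f$ again.

*Weights.* Replace $W_\nu$ by the mean $\tilde W_\nu$ of $J$ independent draws. Each draw equals $p_k\operatorname{sign}(W_{\nu j})\mathbf e_j$ with probability $|W_{\nu j}|/p_k$, and is zero with the remaining probability. Treat $P_\nu$ likewise, with all draws independent. Let $\tilde f$ be the resulting network. At sample point $i$, (7) gives
$$|\tilde f_\nu-f_\nu|\le\max\big(|\tilde W_\nu(\tilde f-f)|,\,|\tilde P_\nu(\tilde f-f)|\big)+|(\tilde W_\nu-W_\nu)f|+|(\tilde P_\nu-P_\nu)f|.$$

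Let $y_\nu(i)$ be the $L_s$ norm of the left side over the draws. The sampled rows obey the original norm bounds and are independent of earlier layers. They satisfy $\mathbb E|\tilde W_{\nu j}|=|W_{\nu j}|$ and $\mathbb E|\tilde P_{\nu j}|=|P_{\nu j}|$. Applying (12) to them and taking expectations bounds the $L_s$ norm of the maximum by $(Qy(i)^s)_\nu^{1/s}$.

By Marcinkiewicz–Zygmund, the last two terms have $L_s$ norm at most $CJ^{-1/2}(Q|f(i)|^s)_\nu^{1/s}$. Now (13) and (15) give
$$y_o(i)\le CJ^{-1/2}\sum_{\ell<K}[f(i)]_{\ell+1}\le CKJ^{-1/2}[\![z(i)]\!].$$
Since $s>2$, we have $\mathbb E\|\tilde f_o-f_o\|_2^2\le\sum_iy_o(i)^2$. By (14), some outcome of the draws has $\|\tilde f_o-f_o\|_2\le CK\Delta/\sqrt J$.

*Thresholds.* Round all activations to $\mathcal N$. Each output entry moves by at most $1/((1-r)m)$.

Each unit now has at most $(2n)^J(2h+1)^{2J}|\mathcal N|$ descriptions. So the class has a Euclidean cover of radius $CK\Delta/\sqrt J$ and log-cardinality at most $CJKhL$.

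Chain these covers along $J=1,4,16,\dots$ up to $m$, starting from zero. By Massart's finite class lemma, each of the at most $CL$ links contributes at most $CK\Delta\sqrt{KhL}$. By Cauchy–Schwarz, the final residual contributes at most $CK\Delta$. Therefore
$$m\mathfrak R_S\le CLK\Delta\sqrt{KhL}\le CL^{9/2}h^\theta.\qquad∎$$

## C PROOFS OF THE LOWER BOUNDS

### C.1 PROOF OF THEOREM 3.3

Let $N=\min(m,h)$ and $C_0=12$. In our normalization, the goal is $\gamma=\varepsilon\min(m^{-1/2},N^\theta/m)$ for a small constant $\varepsilon>0$.

**The tree.** Put $\tau=1$ if $s\le1$, and $\tau=\min\{1,r_0^{-1}(C_0/N)^{1/s}\}$ otherwise. For $s>1$ this gives $N/C\le\tau^{-s}\le N$.

Cut each branch of the path tree at its first node of weight at most $\tau$. The cut tree has depth at most $C\log2N$. Each edge lowers the layer by at most $d$, so the assumption on $T$ keeps all its nodes in positive layers.

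The leaf weights lie in $(r_0\tau,\tau]$, and their $s$-th powers sum to one. The number of leaves is therefore between $\tau^{-s}$ and $\max(1,N/C_0)$. Partition $[m]$ evenly among the leaves, into blocks of size at most $2m\tau^s$. Let $I_v$ be the union of the blocks below $v$. Summing over those leaves gives
$$|I_v|\le Cmw_v^s.\tag{16}$$

**The sample.** Use the same columns at every time. For each leaf $v$, include an orthonormal basis of $\mathbb R^{I_v}$, extended by zero. For each internal node $v$, include $\mathbf 1_{I_{v'}}/\sqrt{|I_{v'}|}$. This makes fewer than $2m$ unit columns. Set the others to zero.

**The network.** Given $y\in[0,\gamma]^m$, assign one unit to each node, with $a_v=0$ and any $b_v\ge\gamma/w_v$. We arrange that
$$f_v=(y/w_v)\,\mathbf 1_{I_v}.\tag{17}$$

A leaf has zero rows $W,P$ and input $z_v=(y/w_v+b_v)\mathbf 1_{I_v}$. It soft-thresholds this input at $b_v$, which gives (17).

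An internal node of layer $k$ uses $u=p_kf_{v'}+b_v\mathbf 1_{I_{v'}}$ and $\hbar=q_kf_{v''}$, and outputs $\operatorname{med}(u-b_v,\hbar,u+b_v)$.

- On $I_{v'}$ we have $\hbar=0\le y/w_v=u-b_v$, so the output is $y/w_v$.
- Elsewhere $u=0$ and $0\le\hbar\le b_v$, so the output is $\hbar=(y/w_v)\mathbf 1_{I_{v''}}$.

This proves (17) by induction. In particular, the root outputs $y$.

**The input norms.** Take $b_v=\gamma/w_v$. At a leaf, the input coefficients have $\ell_1$ norm at most
$$\sqrt{|I_v|}\,\|z_v\|_2\le2b_v|I_v|\le C\gamma m\tau^{s-1}\le C\varepsilon.\tag{18}$$
Internal nodes occur only if $s>1$. By (16), their single coefficient is
$$b_v\sqrt{|I_{v'}|}\le C\gamma\sqrt m\,w_v^{s/2-1}.$$
For $s\ge2$ this is at most $C\varepsilon$. For $s<2$ we use $w_v\ge N^{-1/s}$ to bound it by $C\varepsilon\sqrt{N/m}\le C\varepsilon$. So all input constraints hold for small $\varepsilon$.

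**Weight tying.** Take two copies of the tree, one for each target vector, and give every node its own coordinate. Undo the normal form. A node $v$ in layer $(t-1)d+l$ then prescribes:

- row $v$ of $\mathbf U_l$, and the threshold $\omega_lb_v$;
- row $\alpha_l\mathbf e_{v'}^{\mathrm T}$ of $\mathbf W_l$ and row $\rho\mathbf e_{v''}^{\mathrm T}$ of $\mathbf P$, both replaced by zero at a leaf.

The values of coordinate $v$ at other layers and times do not affect the roots.

Set $c=\lambda_2=1$ and $\lambda_1=0$, and realize the thresholds through $\mathbf g_l$. Choose an orthonormal basis of the span of the prescribed input rows. Place it in rows of $\mathbf M$ indexed by new auxiliary coordinates, and set the other rows of $\mathbf M$ to zero. Take $\mathbf A=\mathbf I$ and $\mathbf D=\mathbf M^{\mathrm T}$. Then $\mathbf E$ is diagonal, with zeros on the auxiliary coordinates and ones elsewhere.

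In row $v$ of $\mathbf Z_l$, use the auxiliary entries to express the prescribed input row. If $v$ is internal and $l>1$, also put $\alpha_l$ in position $v'$. If $v$ is internal and $l=1$, create a relay coordinate whose row of $\mathbf P$ is $\rho\mathbf e_{v'}^{\mathrm T}$, and put $\alpha_1/\rho$ in the relay's position. Set all unspecified entries of $\mathbf Z_l$ and $\mathbf P$ to zero.

Now (2) yields exactly the prescribed rows, and the network is admissible. It uses at most three coordinates per node, hence at most $\max(12,N)\le h$ in total. The cube $[0,\gamma]^m$ has Rademacher complexity $\gamma/2$, which proves the first claim.

**Bounded inputs.** Let $s>2$. All entries must now have absolute value at most $m^{-1/2}$. At internal nodes use the columns $\mathbf 1_{I_{v'}}/\sqrt m$. At leaves use the discrete Hartley basis, whose entries are bounded by $\sqrt{2/|I_v|}$, scaled by $\sqrt{|I_v|/(2m)}$. The coefficient norms become at most
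$$b_v\sqrt m\le C\gamma\sqrt m\,N^{1/s}\qquad\text{and}\qquad2b_v\sqrt{2m|I_v|}\le C\gamma mN^{1/s-1/2}.$$
Both are at most $C\varepsilon$ for $\gamma=\varepsilon N^{1/2-1/s}/m$. The rest of the construction is unchanged. ∎

### C.2 PROOF OF COROLLARY 3.3.1

Let $J=\lceil4\alpha_1^2/\rho^2\rceil$. Use one copy of the tree, with $C_0=12(J+1)$, $N=h$ and $\gamma=\varepsilon h^\theta/m$. Give all nodes the common threshold $b=\gamma/(r_0\tau)$.

Identity (17) and estimate (18) still hold. At an internal node, the input coefficient is at most $b\sqrt m\le C\varepsilon h/\sqrt m\le C\varepsilon$. Let $\mathbf M_1$ be the $h\times2m$ matrix of input rows. These rows have disjoint supports, so $\mathbf M_1\mathbf M_1^{\mathrm T}$ is diagonal.

Give each internal node $v$ a set of $J$ relay coordinates, each with row $\rho\mathbf e_{v'}^{\mathrm T}$ in $\mathbf P$. By the choice of $C_0$, all coordinates fit within width $h$. Let $\mathbf E$ be symmetric, with entry $\alpha_1/(\rho J)$ between each node and each of its relays, and zeros elsewhere.

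Row $v$ of $\mathbf{EP}$ is then $\alpha_1\mathbf e_{v'}^{\mathrm T}$, and the relay rows have $\ell_1$ norm $\alpha_1/J$. The spectral norm of $\mathbf E$ is at most $\alpha_1/(\rho\sqrt J)\le1/2$.

It remains to write $\mathbf E=\mathbf I-c\mathbf M\mathbf M^{\mathrm T}$. Put $c=4(J+1)/\beta_1^2$, and take $\varepsilon$ so small that $\|\mathbf M_1\|_{1,\infty}\le\min(\beta_1/2,(2c)^{-1/2})$. Then
$$\mathbf R=\mathbf I-\mathbf E-c\mathbf M_1\mathbf M_1^{\mathrm T}$$
is positive semidefinite. It is block diagonal, with blocks of size at most $J+1$ and diagonal entries at most one. Hence $\mathbf M_2=(\mathbf R/c)^{1/2}$ has $\|\mathbf M_2\|_{1,\infty}\le\sqrt{(J+1)/c}=\beta_1/2$.

Let $\mathbf M=[\mathbf M_1\ \mathbf M_2\ \mathbf 0]$, where $\mathbf M_2$ reads $h$ input coordinates that vanish on the sample. This is possible because $n\ge3m\ge2m+h$. Taking $\mathbf{AD}=c\mathbf M^{\mathrm T}$, $\lambda_1=0$ and $\lambda_2=cb$ gives an admissible $\ell_1$-$\ell_1$-RNN that outputs $y$. ∎

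## D PROOF OF PROPOSITION 3.4

(a) The class $\mathcal F_{d,T}$ is symmetric, since negating $\mathbf A$ negates all states. Up to a sign determined by the label, the margin therefore belongs to $2\operatorname{conv}\mathcal F_{d,T}$. By the scalar contraction lemma, the loss class has complexity at most $2\mathfrak R_S(\mathcal F_{d,T})/\gamma$.

For losses bounded by one, Theorem 26.5 of Shalev-Shwartz and Ben-David [2014] bounds the gap, with probability at least $1-\delta$, by twice the empirical complexity of the loss class plus $4\sqrt{2\log(4/\delta)/m}$. Theorem 3.2 now gives (5).

(b) Apply Theorem 3.3 with $2m$ sequences, noting that $\Psi(2m,h)\ge\Psi(m,h)/\sqrt2$. For each labeling of these sequences, take the uniform distribution on the labeled points. Use $\gamma$ times the indicators of the two classes as the target vectors, and let $\mathbf Y$ select the two outputs. This realizes every labeling with margin $\gamma$.

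A sample of size $m$ misses at least half of the points. Under a uniformly random labeling, the labels of those points are independent of the sample. Every algorithm thus has expected error at least $1/4$ for some labeling. Realizing the true labels on the observed points and the opposite labels elsewhere gives $L_{S,\gamma}=0$ and $L_{\mathcal D,\gamma}\ge1/2$.

Finally, the probability that some point is drawn at least $k$ times is at most $2m\binom mk(2m)^{-k}\le2m\,2^{-k}$. For $k=\lceil2\log_2(2m)\rceil$ this is at most $1/(2m)$. Outside that event, $B(S)^2\le2kB^2$. ∎
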